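\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\par\noindent{\it Proof.} }{\hfill$\Box$\par\medskip}

\begin{document}
\title{Transitions in Spectral Statistics from Solvable Tight-Binding Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We solve a family of real symmetric and complex Hermitian tight-binding
Hamiltonians on a ring. They have independent Gaussian site energies and
hopping inversely proportional to distance, with sites and hopping
amplitudes frozen from a specified classical gas. We find the joint density
of the levels, and prove that for a typical frozen structure the local
statistics at each energy converge to an explicit process with linear number
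variance. For every $\beta>0$, one of these Hamiltonians has at a prescribed
energy exactly the kernel $(\beta/2\pi)\sin\pi x/\sinh(\beta x/2)$ proposed
for weakly confined random matrices. When the amplitudes are L\'evy areas,
the levels form a gas with pair weight $|\tanh(x/4)|^\nu$, $\nu=1,2$.
Orthogonal and unitary ensembles with a log-squared potential have the local
statistics of this gas throughout its Wigner to Poisson transition, in a
limit where eigenvalues of one sign are rare.
\end{abstract}
\newpage

The levels of a disordered conductor follow the Wigner statistics of random
matrix theory \cite{Mehta}, while those of an insulator are uncorrelated. At
the metal-insulator transition a third behavior is observed
\cite{Shklovskii,EM}: the levels repel at short distances, but their number
variance grows linearly. An early analytic description came from invariant
ensembles whose potential grows only like $\ln^2|\lambda|$ \cite{MCIN}. These
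lead to the kernel
\begin{equation}\label{sinh}
K_\beta(x-y)=\frac{\beta}{2\pi}\,\frac{\sin\pi(x-y)}{\sinh(\beta(x-y)/2)} .
\end{equation}
Blecken, Chen and Muttalib \cite{BCM} computed its long range statistics and
found qualitative agreement with data for the Anderson model, although the
data had orthogonal symmetry and the kernel has unitary symmetry. They
suggested that several classes of transition might exist, and left open the
derivation of their ensembles from a microscopic Hamiltonian.

Later work showed that (\ref{sinh}) describes the invariant ensembles only
approximately. Their exact correlations have a periodic modulation and couple
eigenvalues of opposite sign \cite{CK,BBP,Forrester}. On the Hamiltonian side,
chains with hopping of order $1/r$ were identified as critical
\cite{Levitov,EM}. The unitary ensemble of Moshe, Neuberger and Shapiro
\cite{MNS} can be read as such a chain, and its levels are free fermions at
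finite temperature (see \cite{Johansson} for a rigorous treatment). Kravtsov
and Muttalib \cite{KM} observed that its statistics agree with (\ref{sinh})
near the Wigner limit. Away from that limit the two differ. Orthogonal
versions of both kinds of model were treated approximately, again near the
Wigner limit \cite{Nishigaki,GGV}, and other intermediate statistics were
obtained from Lax matrices \cite{BGS}. We know of no Hamiltonian that has
been shown to reproduce the weakly confined statistics across the whole
transition.

In the present work we construct such Hamiltonians, for both orthogonal
($\nu=1$) and unitary ($\nu=2$) symmetry. They have independent Gaussian site
energies, and their $1/r$ hopping is frozen from a classical gas. We first
obtain the joint density of the levels, and from it the local statistics for
a typical frozen structure. We then show that the kernel (\ref{sinh}) occurs
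exactly for every $\beta$, evaluate the form factor and the number variance,
and find infinitely many classes of transition. Finally we solve the
invariant ensembles with a log-squared potential in both symmetry classes.
In a limit where eigenvalues of one sign are rare, their statistics coincide
with those of one of our Hamiltonians. The observation behind the
construction is that the Janossy kernel $K_\beta(1-K_\beta)^{-1}$ is a
P\'olya frequency function, and such functions are the ones that label
invariant laws of infinite random matrices.

\medskip
We begin with the model. Fix $\sigma\ge0$ and
$\gamma_1\ge\gamma_2\ge\dots\ge0$ with $0<\sigma^2+\sum\gamma_m^2<\infty$,
and put
\begin{equation}\label{f}
f(k)=\frac{e^{-\sigma^2k^2/2}}{\prod_m(1+\gamma_m^2k^2)},\qquad
L(x)=\int f(k)e^{ikx}\frac{dk}{2\pi},\qquad \ell(x)=2\int_0^xL .
\end{equation}
The functions $L$ are the even P\'olya frequency functions. Each is a
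continuous probability density with exponential moments. Site $j$ carries
independent standard Gaussian variables $\xi_{jm},\eta_{jm}$, real for
$\nu=1$ and complex for $\nu=2$. The amplitude between sites $j$ and $l$ is
\begin{equation}\label{W}
W_{jl}=\sigma Z_{jl}+\sum_m\gamma_m\times
\begin{cases}
\xi_{jm}\eta_{lm}-\eta_{jm}\xi_{lm},&\nu=1,\\
\xi_{jm}\bar\xi_{lm}-\eta_{jm}\bar\eta_{lm},&\nu=2.
\end{cases}
\end{equation}
Here $Z$ is an independent Gaussian matrix with entries of unit variance,
real antisymmetric for $\nu=1$ and from the Gaussian unitary ensemble for
$\nu=2$. For $\nu=2$ these are the ergodic invariant matrices of Pickrell
\cite{Pickrell} and Olshanski and Vershik \cite{OV} that are symmetric under
$W\to-W$.

For $\nu=2$ the entries $W_{jj}$ are independent with density $L$, and we
condition them to vanish. If $\sigma>0$, this means restricting the smooth
density of $W$. If $\gamma_1>0$, there is also a direct description. The
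variable $|\xi_{j1}|^2-|\eta_{j1}|^2$ has density $\frac12e^{-|t|}$, and is
independent of the two phases and of the smaller modulus. One solves
$W_{jj}=0$ for it, and weights the other variables by this density. That
description covers $\sigma=0$ and shows that the conditioned law is
continuous in $\sigma$.

The sites lie at positions $r_j$ on a ring of length $M$, with signed chord
distances $d_{jl}=(M/\pi)\sin(\pi(r_j-r_l)/M)$. The Hamiltonian is
\begin{equation}\label{H}
H_{jj}=\epsilon_j,\qquad H_{jl}=\frac{i^{\nu-1}W_{jl}}{2\pi d_{jl}}\quad(j\ne l).
\end{equation}
It is real symmetric for $\nu=1$ and Hermitian for $\nu=2$. We call $(r,W)$
the {\it structure}. To define its law, let the $r_j$ be a Poisson process of
intensity $\mu>0$, draw $W$ as above, and reweight by
\begin{equation}\label{gibbs}
\exp\Big(-\sum_{j<l}|H_{jl}|^2\Big).
\end{equation}
This is the equilibrium state of a classical gas with an inverse square
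repulsion. Adding sites can only lower the weight, so the number $N$ of sites
has mean at most $\mu M$, and the mean of $\sum|W_{jl}|^2$ is $O(M^2)$. The
site energies $\epsilon_j$ are independent standard Gaussians, independent of
the structure.

\begin{theorem}\label{T1}
The probability that $MH$ has $N$ eigenvalues, located at $x_1<\dots<x_N$,
is proportional to $P_\nu(x)\prod_a\zeta(x_a)\,dx_a$, where
$\zeta(x)=\mu(2\pi)^{-1/2}e^{-x^2/2M^2}$ and
\begin{equation}\label{P}
P_1(x)=\Pf\big[\ell(x_b-x_a)\big],\qquad
P_2(x)=\det\big[L(x_a-x_b)/L(0)\big].
\end{equation}
For odd $N$ the Pfaffian includes an extra point $x_{N+1}=+\infty$.
\end{theorem}

The first change of variables in the proof is the classical reduction to
Calogero systems with spin \cite{GH}. Related integrals appear in
\cite{MNS,BGS}, and the Pfaffian arises as in \cite{PM}.

\begin{proof}
Put $\theta_j=2\pi r_j/M$ and $s_{jl}=2\sin\frac12(\theta_j-\theta_l)$. The
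off-diagonal part of $MH$ is $T_{jl}=i^{\nu-1}W_{jl}/s_{jl}$. Fix $N$, take
the $\theta_j$ independent and uniform, and omit the weight (\ref{gibbs}). We
claim that for continuous symmetric $\varphi$ of compact support,
\begin{equation}\label{flat}
\int_{\mathbb R^N}\big\langle\varphi({\rm spec}({\rm diag}\,e+T))\big\rangle\,de
=\int_{\mathbb R^N}\varphi(x)P_\nu(x)\,dx ,
\end{equation}
with $P_\nu$ extended symmetrically. This implies the theorem. Indeed
(\ref{gibbs}) times the density of the site energies is
$(2\pi)^{-N/2}\exp(-\frac12\Tr H^2)$, a function of the spectrum. The Poisson
law supplies $(\mu M)^N/N!$, and the substitution $e=M\epsilon$ supplies
$M^{-N}$.

Suppose first that $\sigma>0$, and let $\Omega$ be the density of $W$ before
conditioning. It is even, and invariant under conjugation by $O(N)$ for
$\nu=1$ and by $U(N)$ for $\nu=2$. Let $I$ denote the left side of
(\ref{flat}), $\Delta$ the Vandermonde determinant, and $c$ any nonzero
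constant depending only on $N$ and $\nu$. We use the
Harish-Chandra--Itzykson--Zuber formula \cite{Mehta}: if Hermitian matrices
$Q,X$ have eigenvalues $q,x$, then
\begin{equation}\label{HC}
\int_{U(N)}e^{i\Tr QV^*XV}dV=c\,\frac{\det[e^{iq_ax_b}]}{\Delta(q)\Delta(x)} .
\end{equation}

For $\nu=2$ we evaluate in two ways
\[
J=\int_{U(N)}dU\int_{X=X^*}dX\;\varphi({\rm spec}\,X)\,\Omega(X-UXU^*).
\]
Diagonalizing $U$, with eigenvalues $e^{i\theta_j}$, produces the factor
$\prod_{j<l}s_{jl}^2$. In that basis $X-UXU^*$ is conjugate to the matrix
$W_{jl}=-is_{jl}X_{jl}$, whose diagonal is zero. Passing from the
off-diagonal $X_{jl}$ to the $W_{jl}$ cancels the factor, so $J=cL(0)^NI$.
Alternatively, diagonalize $X$, which produces $\Delta(x)^2$. By invariance,
the Fourier transform of $\Omega$ at $Q$ is $\prod f(q_a)$. Fourier inversion
and two uses of (\ref{HC}) give
\begin{align*}
\Delta(x)^2\int\Omega(X-UXU^*)\,dU
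&=c\int\big|\det[e^{iq_ax_b}]\big|^2\prod_af(q_a)\,dq\\
&=c\det[L(x_a-x_b)].
\end{align*}

For $\nu=1$ we use instead
\[
J=\int_{U(N)}dV\int_{X\ \text{real symmetric}}dX\;
\varphi({\rm spec}\,X)\,\Omega(2\,{\rm Im}\,V^*XV),
\]
with the imaginary part taken entrywise. The inner integral is unchanged when
$V$ is multiplied on either side by an orthogonal matrix. We may therefore
take $V={\rm diag}(e^{i\theta_j/2})$, where the $\theta_j$ are the
eigenangles of $V^TV$. They have the density $c\prod_{j<l}|s_{jl}|$ of the
circular orthogonal ensemble \cite{Mehta}. The argument of $\Omega$ now has
entries $-s_{jl}X_{jl}$, the Jacobians cancel again, and $J=cI$.

Next let $R$ be real antisymmetric with eigenvalues $\pm ip_a$,
$a\le N/2$, and a further zero if $N$ is odd. The entries
$W_{12},W_{34},\dots$ are independent with density $L$, so
$\langle\exp(i\sum_{j<l}R_{jl}W_{jl})\rangle=\prod f(p_a)$. Moreover
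\[
2\sum_{j<l}R_{jl}\,{\rm Im}(V^*XV)_{jl}=\Tr\,(iR)V^*XV,
\]
so (\ref{HC}) applies with $Q=iR$. The radial part of $dR$ is
$c\prod_{a<b}(p_a^2-p_b^2)^2\,dp$, with a further factor $\prod p_a^2$ for
odd $N$. In either case it equals $c\,\Delta(q)\prod p_a^{-1}dp$. Thus
$\Delta(x)\int\Omega\,dV$ is $c$ times the integral, against
$\prod f(p_a)\,dp_a/p_a$, of the determinant with rows $\cos p_ax_b$ and
$\sin p_ax_b$, and with a row of ones for odd $N$. Expanding along the pairs
of rows gives a Pfaffian \cite{deBruijn}, bordered by ones for odd $N$, with
entries
\[
\int f(p)\,\frac{\sin p(x_b-x_a)}{p}\,dp=\pi\,\ell(x_b-x_a).
\]
The radial part of $dX$ is $c|\Delta(x)|\,dx$, so $J=c\int\varphi P_1$.

In both cases $I=c\int\varphi P_\nu$. Replace $W$ by $tW$ and let $t\to0$.
Both $I$ and $\int\varphi P_\nu$ tend to $\int\varphi$, so $c=1$. Finally, let
$\sigma\to0$ to obtain the case $\sigma=0$. Bounded convergence justifies
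these limits, since $|e_j|\le\max_a|x_a|$.
\end{proof}

One case is particularly simple. Take
\begin{equation}\label{levy}
\sigma=0,\qquad \gamma_m=\frac{2}{m-(\nu-1)/2}.
\end{equation}
For $\nu=1$ we get $f=2\pi k/\sinh2\pi k$ and $\ell=\tanh(x/4)$. For $\nu=2$
we get $f=1/\cosh2\pi k$ and $L=1/(4\pi\cosh(x/4))$. Schur's Pfaffian and
Cauchy's determinant then give
\begin{equation}\label{tanh}
P_\nu(x)=\prod_{a<b}\Big|\tanh\frac{x_a-x_b}{4}\Big|^{\nu}.
\end{equation}
The levels thus form exactly a gas whose logarithmic repulsion is screened at
large distances. The amplitudes in this case are L\'evy areas. For $\nu=1$,
for example, (\ref{W}) is the Fourier expansion of
$4\pi\int_0^1B_j\,dB_l$, where each site carries its own Brownian bridge
$B_j$.

\medskip
We turn to the local statistics. For $\nu=2$, a point process {\it has
kernel} $S$ if its correlation functions are $\det[S(y_a,y_b)]$. For $\nu=1$
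it is more convenient to use parities of level counts, an idea we take from
\cite{TZ}. We say that a simple point process has kernel $S$ if, for all
$y_1<\dots<y_{2m}$,
\begin{equation}\label{parity}
\Big\langle\prod_{j=1}^m(-1)^{\#(y_{2j-1},y_{2j})}\Big\rangle
=\Pf\Big[1-2\int_{y_a}^{y_b}S(x,y_a)\,dx\Big]_{a<b},
\end{equation}
where $\#$ counts the points in an interval. In both cases the sine kernel
gives the Wigner statistics of the Gaussian ensemble.

\begin{lemma}\label{L1}
If the kernels of a sequence of processes converge locally uniformly to a
continuous $S$, then the processes converge in law to the unique process with
kernel $S$.
\end{lemma}

\begin{proof}
For $\nu=2$ this is standard \cite{Soshnikov}. For $\nu=1$, divide an
interval into dyadic cells. Under refinement, the number of cells with an odd
count increases to the number of points of odd multiplicity. By
(\ref{parity}), the mean densities therefore converge to $S(y,y)$. So the
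sequence is tight, and any limit point has mean density at most $S(y,y)$. In
particular it has no fixed atoms, and so satisfies (\ref{parity}). Its points
of odd multiplicity then already have density $S(y,y)$, so it is simple.
Lastly, (\ref{parity}) fixes the joint law of the parities of the cells, and
these determine a simple process.
\end{proof}

\begin{theorem}\label{T2}
Fix $\mu>0$ and an energy $E$, put $z=\mu(2\pi)^{-1/2}e^{-E^2/2}$, and let
\begin{equation}\label{n}
S(x)=\int n(k)e^{ikx}\frac{dk}{2\pi},\qquad
\frac{n(k)}{1-n(k)}=
\begin{cases}
4z^2f(k)/k^2,&\nu=1,\\
zf(k)/L(0),&\nu=2.
\end{cases}
\end{equation}
As $M\to\infty$, the eigenvalues of $M(H-E)$ converge in law to the process
with kernel $S(x-y)$. Their conditional law given the structure, in which
only the independent site energies are averaged, converges in probability to
the same limit.
\end{theorem}

\begin{proof}
Move the origin to $ME$. Then $\zeta$ is uniformly bounded, and tends to $z$
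locally uniformly.

For $\nu=2$, put ${\cal L}=\zeta^{1/2}L\zeta^{1/2}/L(0)$, a positive operator
of trace class. By Theorem \ref{T1} the process is determinantal with kernel
${\cal L}(1+{\cal L})^{-1}$ \cite{Soshnikov}. Let $C$ be the Fourier
multiplier $(f/L(0))^{1/2}$, and let $C_x\in L^2$ be its convolution kernel
centered at $x$. The kernel of the process equals
\[
\sqrt{\zeta(x)\zeta(y)}\;\big(C_x,(1+C\zeta C)^{-1}C_y\big).
\]
The positive operators $C\zeta C$ converge strongly to $zC^2$. Hence the
inverses converge strongly, and the kernel converges locally uniformly to
$S(x-y)$.

For $\nu=1$, let $d\zeta=\zeta(x)\,dx+\delta_{+\infty}$,
$A(s,t)=\sgn(t-s)$ and $B(s,t)=\ell(t-s)$, with $A=B=0$ at
$(\infty,\infty)$. For a list $X$ of even length, $\Pf A(X)$ is the sign of
the permutation that sorts it. By Theorem \ref{T1}, the left side of
(\ref{parity}) is $\Xi(Y)/\Xi(\emptyset)$, where $Y=(y_1,\dots,y_{2m})$ and
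\begin{equation}\label{Xi}
\Xi(Y)=\sum_{N\ \rm even}\frac1{N!}\int\Pf A(Y,X)\,\Pf B(X)\,d\zeta^{N}(X).
\end{equation}
The series converges absolutely by Hadamard's inequality. We claim that
\begin{equation}\label{wick}
\Xi(Y)/\Xi(\emptyset)=\Pf\big[\Xi(y_a,y_b)/\Xi(\emptyset)\big].
\end{equation}
By Riemann sums it suffices to treat a measure $\zeta$ on a finite set $D$,
whose masses we absorb into $B$. By the expansion of the Pfaffian of a sum
\cite{Stembridge},
\[
\Xi(Y)=(-1)^{|D|(|D|-1)/2}\,
\Pf\begin{pmatrix}A_{YY}&A_{YD}&0\\A_{DY}&A_{DD}&1\\0&-1&-B_{DD}\end{pmatrix}.
\]
The Schur complement of the last two block rows and columns gives
(\ref{wick}).

It remains to find the two-point function. Fix $y$ and put
$u(x)=\Xi(y,x)/\Xi(\emptyset)$. This is the mean of a sign, so $|u|\le1$.
Expand $\Pf A(y,x,X)$ along $x$. Whenever $x$ is paired with a point $s$ of
$X$, expand $\Pf B(X)$ along $s$. The result is
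\[
u(x)=\sgn(x-y)+\int\sgn(s-x)\,v(s)\,d\zeta(s),\qquad
v(s)=\int\ell(t-s)\,u(t)\,d\zeta(t).
\]
The atom at infinity contributes only constants, so on the real line
\begin{equation}\label{eom}
u'=2\delta_y-2\zeta v,\qquad v'=-2L*(\zeta u).
\end{equation}
The process therefore has the kernel $\zeta(x)v(x)$, where $v$ depends on $y$.

The second equation bounds $v'$ uniformly. The first bounds the integral of
$\zeta v$ over any interval. Hence $v$ is locally bounded, uniformly in $y$
and in large $M$. Along any sequence with $M\to\infty$ and $y$ convergent, we
may thus extract a limit of $(u,v)$, locally uniform for $v$. It solves
(\ref{eom}) with $\zeta=z$ and $|u|\le1$. Its Fourier transform satisfies, as
a distribution,
\[
(k^2+4z^2f(k))\,\hat u=-2ik\,e^{-iky}.
\]
The factor on the left is smooth and has no zeros, so the limit is unique,
and $zv(x)=S(x-y)$. Lemma \ref{L1} now gives the convergence in law.

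For the last assertion we need the limit to be ergodic. Since $n,n'\in L^2$,
the function $S$ is integrable, and it tends to zero at infinity. For $\nu=2$
the process is then mixing \cite{Soshnikov}. For $\nu=1$ we have
$\int S=n(0)=1$, so the entries of (\ref{parity}) that join distant points
tend to zero. The Pfaffian thus factorizes for distant groups of intervals.
Products of parities span a dense space of observables, so this process is
also mixing.

Let $\Phi=\exp(-\sum_a\psi(x_a))$, with $\psi\ge0$ continuous of compact
support. Let $\Phi_\infty$ be its mean in the limit process, and let $\Phi_t$
be its average over translations by $s\in[0,t]$. For a fixed structure,
translating the levels by $s$ amounts to adding $s/M$ to every $\epsilon_j$.
This changes their law by at most $s\sqrt N/M$ in total variation. Since
$\langle N\rangle\le\mu M$,
\[
\big\langle\,|\langle\Phi\mid r,W\rangle-\Phi_\infty|\,\big\rangle
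\le t\sqrt{\mu/M}+\langle|\Phi_t-\Phi_\infty|\rangle .
\]
Let $M\to\infty$ and then $t\to\infty$. The right side vanishes by
ergodicity. Countably many such $\Phi$ determine convergence in law, which
completes the proof.
\end{proof}

We can now answer the question of \cite{BCM}.

\begin{corollary}\label{C1}
Given $\beta>0$, put $\alpha=2\pi^2/\beta$ and
$\vartheta=\arccos e^{-\alpha}$. Take $\nu=2$ and $\sigma=0$, and let the
$\gamma_m$ be the numbers
\[
\frac{2\pi}{\beta\,|(2j+1)\pi-\vartheta|},\qquad j\in\mathbb Z .
\]
Given $E$, choose $\mu$ so that $z=L(0)(e^\alpha-1)/2$. Then the limit in
Theorem \ref{T2} is the determinantal process with kernel (\ref{sinh}).
\end{corollary}

\begin{proof}
The even entire function $\cos\vartheta+\cosh(2\pi k/\beta)$ has order one,
and its zeros are $\pm i/\gamma_m$. By Hadamard's factorization,
$f(k)=(1+e^{-\alpha})/(e^{-\alpha}+\cosh(2\pi k/\beta))$. Hence
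\[
n(k)=\frac{\sinh\alpha}{\cosh\alpha+\cosh(2\pi k/\beta)},
\]
which is the Fourier transform of $K_\beta$.
\end{proof}

We next evaluate the long range statistics of the whole family. Write
$\rho=S(0)$ for the density, $\rho^2-Y(x)$ for the two-level correlation
function, and $b(k)=\hat Y(k)/\rho$ for the form factor. Let $V(s)$ be the
variance of the number of levels in an interval that contains $s$ levels on
average.

\begin{corollary}\label{C2}
The limit processes of Theorem \ref{T2} satisfy
\begin{equation}\label{hole}
1-b(k)=\frac1{2\pi\rho}\int n(p-k)\,[1-n(p)]\,(2-k/p)^{2-\nu}\,dp,
\end{equation}
\begin{equation}\label{chi}
\chi=\lim_{s\to\infty}\frac{V(s)}s=\frac2\nu\,\frac{\int n(1-n)}{\int n},
\qquad 0<\chi<1 .
\end{equation}
Rescale them to unit density. As $z\to0$ they tend to the Poisson process,
and $\chi\to1$. If $\sigma>0$ or infinitely many $\gamma_m$ are nonzero, then
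as $z\to\infty$ they tend to Wigner statistics, and $\chi\to0$. If $\sigma=0$
and exactly $r$ of the $\gamma_m$ are nonzero, then $\chi$ tends instead to
$1/(r+1)$ for $\nu=1$ and to $1/(2r)$ for $\nu=2$.
\end{corollary}

\begin{proof}
For $\nu=2$ we have $Y=S^2$. For $\nu=1$ we have $n=O(k^{-4})$, so
$u(x)=\sgn x-2\int_0^xS$ extends from $x>0$ to a $C^2$ function on
$[0,\infty)$. By (\ref{parity}), two cells of length $h$ at distance $x\ge h$
both have an odd count with probability
\[
\tfrac14\big[(1-u(h))^2+u(x+h)u(x-h)-u(x)^2\big].
\]
Counting pairs of odd cells and refining, as in Lemma \ref{L1}, gives
$Y=S^2+\frac12S'u$. Here $\hat u=2(1-n)/ik$, and $S,S',u\in L^2$. In both
cases $Y$ is integrable, and its Fourier transform gives (\ref{hole}). Also
$\chi=1-b(0)$, which is the formula in (\ref{chi}).

Now put
\[
\tau(k)=-k\frac d{dk}\ln\frac n{1-n}
=4-2\nu+\sigma^2k^2+\sum_m\frac{2\gamma_m^2k^2}{1+\gamma_m^2k^2}.
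\]
Integration by parts gives $\int n=\int\tau\,n(1-n)$. For $\nu=1$ we have
$\tau>2$ when $k\ne0$, so $\chi<1$. The other inequalities in (\ref{chi}) are
clear.

The function $\tau$ does not depend on $z$, and increases with $|k|$ to a
limit $\tau_\infty\in[2,\infty]$. For large $z$ define $k_F>0$ by
$n(k_F)=\frac12$. As $z\to\infty$ we have $k_F\to\infty$ and
$n(k_Fk)\to(1+|k|^{\tau_\infty})^{-1}$. The convergence is dominated by
$\min(1,|k|^{-3/2})$. Hence the rescaled kernels converge uniformly, and
$\chi\to2/(\nu\tau_\infty)$. If $\tau_\infty=\infty$, the limit is the sine
kernel. Otherwise $\tau_\infty=4-2\nu+2r$.

Let $z\to0$. For $\nu=1$, $n(2zk)\to1/(1+k^2)$ in $L^1$, for which
(\ref{parity}) gives the parities of a Poisson process. For $\nu=2$,
$\sup n\to0$, so after rescaling only the first trace survives in the
logarithm of the Fredholm determinant. This is again the Poisson process. In
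both cases (\ref{chi}) tends to one.
\end{proof}

The different limits of $\chi$ show that infinitely many classes of
transition occur with the same symmetry and the same power law for the
hopping. In the case of Corollary \ref{C1}, formula (\ref{chi}) gives
$\chi=1-\coth\alpha+1/\alpha$, the slope found in \cite{BCM}.

\medskip
We finally return to the invariant ensembles, with eigenvalue density
proportional to
\begin{equation}\label{inv}
\prod_{a<b}|\lambda_a-\lambda_b|^\nu\prod_{a=1}^Nw(\lambda_a)^\nu .
\end{equation}
Let $w$ be any positive continuous function on $\mathbb R$ such that, for
some $\kappa,\omega>0$,
\begin{equation}\label{weak}
w(\lambda)\,e^{\frac\kappa2\ln^2|\lambda|}\longrightarrow
\begin{cases}1,&\lambda\to+\infty,\\ \omega,&\lambda\to-\infty.\end{cases}
\end{equation}
We look at the negative eigenvalues, in the variable
$t=\ln|\lambda|-(N/2+1/\nu)/\kappa$. Put $G(k)=e^{-k^2/2\kappa}$ and
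$k_j=k+2\pi\kappa j$, and define
\[
\Theta(k)=\sum_{j\in\mathbb Z}G(k_j)^2k_j^{\nu-2},\qquad
\Gamma(k)=\omega^2\Theta(k)+\Theta(\pi\kappa-k).
\]

\begin{theorem}\label{T3}
Let $\nu=1$ or $2$, and assume (\ref{weak}). As $N\to\infty$ through even
values, the negative eigenvalues converge in law to the process with kernel
\begin{equation}\label{theta}
S_\kappa(t,y)=\omega^2\int_{-\pi\kappa}^{\pi\kappa}
\sum_{j,l}\frac{G(k_j)G(k_l)k_l^{\nu-2}}{\Gamma(k)}\,
e^{ik_jt-ik_ly}\,\frac{dk}{2\pi}.
\end{equation}
Fix $z>0$, and then let $\kappa\to\infty$ with
\begin{equation}\label{bias}
\omega^2=16z^2\kappa^{-1}e^{-\pi^2\kappa}\quad(\nu=1),\qquad
\omega^2=8\pi z\,e^{-\pi^2\kappa}\quad(\nu=2).
\end{equation}
This process converges to that of Theorem \ref{T2} for the L\'evy area
amplitudes (\ref{levy}), for which
\begin{equation}\label{nlevy}
n(k)=\frac{8\pi z^2}{8\pi z^2+k\sinh2\pi k}\quad(\nu=1),\qquad
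n(k)=\frac{4\pi z}{4\pi z+\cosh2\pi k}\quad(\nu=2).
\end{equation}
\end{theorem}

For $\nu=2$ and special weights, theta function kernels of this type are
known \cite{MCIN,BBP,Forrester}. Our interest is in the orthogonal case and
in the second limit.

\begin{proof}
Let $\phi$ be the Gaussian with Fourier transform $G$, and put
$\phi_m(t)=\phi(t-m/\kappa)$. Use the variable $t$ on each half line.
Completing the square shows that the functions
$p(\lambda)w(\lambda)|\lambda|^{1/\nu}$, with $\deg p<N$, are the pairs
$(hF_-,hF_+)$ on the negative and positive half lines, where
\[
F_-=\omega\sum_md_m\phi_m,\qquad F_+=\sum_m(-1)^md_m\phi_m,\qquad
-N/2\le m<N/2 .
\]
We have dropped a sign $(-1)^{N/2}$ in $F_+$, which affects nothing below.
The factor $h$ is the left side of (\ref{weak}) divided by its limit. It is
bounded below, and tends to $1$ locally uniformly in $t$. With
$\hat d(k)=\sum d_me^{-ikm/\kappa}$ we have $\hat F_-=\omega G\hat d$ and
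$\hat F_+(k)=G(k)\hat d(k+\pi\kappa)$.

Consider the Gram matrix of these $\phi_m$ on either half line, with weight
$h$ or $h^2$. It is bounded below uniformly in $N$, because for $h=1$ it is a
Toeplitz matrix with a strictly positive symbol. Its entries are uniformly
$O(e^{-|m-m'|})$. Indeed $h$ is bounded for $|\lambda|\ge1$, while for
$|\lambda|\le1$ both $\phi_m$ and $h\phi_m$ are
$O(|\lambda|^{1/2}e^{-(m+N/2)^2/2\kappa})$. The entries converge to those for
$h=1$. It follows that these Gram matrices and their inverses converge
strongly. The entries of the inverses also decay exponentially, uniformly in
$N$ \cite{Jaffard}, so the inverses are uniformly bounded on $\ell^\infty$.

For $\nu=2$ the kernel is that of the orthogonal projection on the pairs
$(hF_-,hF_+)$. The preceding bounds also apply to their Gram matrix, so the
kernel converges locally uniformly to the one with $h=1$ and
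$d\in\ell^2(\mathbb Z)$. In that space
\[
\|F\|^2=\int_{-\pi\kappa}^{\pi\kappa}\Gamma|\hat d|^2\frac{dk}{2\pi},\qquad
F_-(y)=\omega\int_{-\pi\kappa}^{\pi\kappa}
\hat d\sum_lG(k_l)e^{ik_ly}\frac{dk}{2\pi}.
\]
The reproducing kernel on the negative half line is therefore (\ref{theta}).

For $\nu=1$, the ordered density is $\det[\lambda_b^{j}w(\lambda_b)]$. This
is the top term of a sum of the form (\ref{Xi}), with
$d\zeta=w^{1/2}d\lambda$ and
\[
B(\lambda,\lambda')=s\sqrt{w(\lambda)w(\lambda')}\,(\lambda'-\lambda)
\sum_{0\le j<N/2}(\lambda\lambda')^{2j}.
\]
The algebraic identity (\ref{wick}) holds for this $B$, and $s\to\infty$
isolates the top term. So the parities are again Pfaffians. Fix
$\lambda_0<0$, with coordinate $y$. The two-point function is
\[
u(\lambda)={\rm const}\int\Pf A(\lambda_0,\lambda,X)\,
\det[x_b^jw(x_b)]\,dX,\qquad |u|\le1 .
\]
Expansion along $\lambda$ shows that $u'-2\delta_{\lambda_0}$ has the form
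$pw$ with $\deg p<N$. Also $\int u\,\lambda^jw\,d\lambda=0$ for $j<N$,
because antisymmetrizing in $(\lambda,X)$ produces a determinant with a
repeated row. Let $u_\pm(t)$ be the values of $-u$ on the two half lines.
These two facts become
\begin{equation}\label{sys}
\begin{gathered}
u_-'=2\delta_y-2hF_-,\qquad u_+'=2hF_+,\\
\omega\int u_-h\phi_m+(-1)^m\int u_+h\phi_m=0,
\end{gathered}
\end{equation}
and the kernel of the process is $h(t)F_-(t)$.

Since $|u_+|\le1$, the numbers $\int hF_+\phi_m=-\frac12\int u_+\phi_m'$ are
uniformly bounded. Inverting the Gram matrix shows that the $d_m$ are
uniformly bounded too. Along any sequence with $N\to\infty$ and $y$
convergent, we can thus extract a limit. It solves (\ref{sys}) with $h=1$,
for all $m\in\mathbb Z$, with bounded $u_\pm$ and $d$. By Poisson summation,
the last equation of (\ref{sys}) says that the distribution
\[
\sum_j\big[\omega(G\hat u_-)(k_j)+(G\hat u_+)(k_j-\pi\kappa)\big]
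\]
vanishes. Multiply it by $\sin(k/\kappa)$ and insert the first two equations.
This gives
\[
\sin(k/\kappa)\,\Gamma(k)\,\hat d(k)
=\omega\sin(k/\kappa)\sum_lG(k_l)k_l^{-1}e^{-ik_ly}.
\]
For $0<k<\pi\kappa$, the series $\Theta(k)$ ordered by $|k_j|$ alternates
with decreasing terms. Its first two terms show that
\begin{equation}\label{low}
\Theta(k)\ge\big(1-e^{-4\pi(\pi\kappa-k)}\big)\,G(k)^2k^{\nu-2},
\end{equation}
a bound which is trivial for $\nu=2$. So the smooth, even, periodic function
$\sin(k/\kappa)\Gamma(k)$ is positive on this interval. At its ends it equals
$\omega^2/\kappa$ and $1/\kappa$. Hence $\hat d$ is uniquely determined, and
$F_-(t)$ is (\ref{theta}). Lemma \ref{L1} gives the first assertion.

For the second limit, note that when $|k|\le\pi\kappa$ and $\kappa\ge1$ we
have $|k_j|\ge|k|$ and $\sum_jG(k_j)=O(G(k))$. The integrand of
(\ref{theta}), including $\omega^2$, is therefore
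$O(\omega^2G(k)^2|k|^{\nu-2}/\Gamma(|k|))$. Apply (\ref{low}) to the first
term of $\Gamma$ if $|k|\le1$, and to the second term otherwise. Since
\[
G(\pi\kappa-k)^2=G(k)^2e^{2\pi k-\pi^2\kappa},
\]
condition (\ref{bias}) makes the integrand $O(e^{-2\pi|k|})$, uniformly in
$\kappa,t,y$. At fixed $k\ne0$ only the term $j=l=0$ survives, and
$\Theta(k)\to k^{\nu-2}$. Moreover $e^{\pi^2\kappa}\Theta(\pi\kappa-k)$ is
asymptotic to $(2/\pi\kappa)\sinh2\pi k$ for $\nu=1$, and to $2\cosh2\pi k$
for $\nu=2$. The integrand thus tends to $n(k)e^{ik(t-y)}$ with $n$ given by
(\ref{nlevy}), uniformly in $t,y$. Dominated convergence and Lemma \ref{L1}
finish the proof.
\end{proof}

In the limit (\ref{bias}), the correspondence between weak confinement and
$1/r$ hopping proposed in \cite{KM} is thus exact at every point of the
transition, for both symmetries. For $\nu=2$ and $4\pi z=\cosh\alpha$, the
common kernel in the variable $x/\beta$ is $K_\beta\coth\alpha$, which is
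exponentially close to (\ref{sinh}) for small $\beta$. For $\nu=1$, equations
(\ref{hole}), (\ref{chi}) and (\ref{nlevy}) give the orthogonal counterparts
of the correlation hole and the linear number variance of \cite{BCM}. In the
Hamiltonian, $z$ falls as $e^{-E^2/2}$, so a single frozen structure shows the
correlation hole filling in as one moves away from the center of the band.

Our solution relies on the Gaussian site energies and on the matching weight
(\ref{gibbs}). That weight matters mainly for nearby sites, and we expect the
same limits, with a renormalized $z$, for independent or equally spaced sites
and for other smooth disorder. We have not proved this, and we make no claim
about Anderson models with short range hopping.

\end{document}
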